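\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\CD}{\textsc{Competitive Diffusion}}
\newcommand{\val}{\mathrm{val}}

\begin{document}

\title{Complexity Dichotomies for Competitive Diffusion on Weighted Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In the competitive diffusion game, each player chooses a seed in a
vertex-weighted graph and receives the total weight of the vertices won by its
opinion. We classify the complexity of deciding whether the game has a pure Nash
equilibrium, when the number of players is part of the input and the weights are
arbitrary integers. Consider any graph class that is closed under minors or
topological minors, or is defined by finitely many forbidden subgraphs. We prove
that the problem is solvable in pseudo-polynomial time if the class excludes all
combs with many teeth and all spiders with many long legs. Otherwise, it is
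strongly NP-complete, and W[1]-hard when parameterized by the number of players;
the proof for combs uses negative weights. We also settle the case of one
forbidden induced subgraph $H$. The problem is solvable in pseudo-polynomial time
if $H$ is an induced subgraph of the four-vertex path, and otherwise is strongly
NP-complete and W[1]-hard even with positive weights. Both positive results come
from one algorithm, which in particular solves the unweighted problem in
polynomial time for cographs and for graphs of bounded treedepth.
\end{abstract}

\section{Introduction}

Firms that advertise through a social network compete for the same users, so the
best place for one firm to start a campaign depends on where the others start
theirs. Alon \emph{et al.}~\cite{AFPT} introduced the \emph{competitive diffusion
game} to study this situation. Ito \emph{et al.}~\cite{Ito} added vertex weights,
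possibly negative, to express the value of each user, and studied on which
networks a stable choice of starting points can be computed efficiently. In this
paper, we determine the exact extent of pseudo-polynomial-time solvability within
several standard families of graph classes, assuming
$\mathrm{P}\ne\mathrm{NP}$.

A game $(k,G,w)$ consists of $k$ players, an undirected graph $G=(V,E)$, and a
weight function $w\colon V\to\mathbb Z$. We write $[k]=\{1,\dots,k\}$. In round
$0$, every player chooses a vertex as its \emph{seed}. A vertex chosen by exactly
one player is \emph{dominated} by that player, and a vertex chosen by several
players becomes \emph{neutral}. In each later round, consider the vertices that
are neither dominated nor neutral but have a dominated neighbor. Such a vertex
becomes dominated by a player if all its dominated neighbors belong to that
player, and becomes neutral otherwise. The vertices that a player dominates at
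the end form its \emph{territory}, whose total weight is its \emph{utility}. A
choice of seeds is a \emph{strategy profile}. It is a \emph{(pure) Nash
equilibrium} if no player can increase its utility by moving its own seed. The
problem {\CD} asks whether a given game $(k,G,w)$ has a Nash equilibrium.

Much of the earlier work concerns a few players or special unweighted graphs. Two
players may have no equilibrium on a graph of diameter two~\cite{THS}, but always
have one on a tree~\cite{SM}. Fukuzono \emph{et al.}~\cite{FHKO} studied two
players on subclasses of chordal graphs. For more players, Bulteau
\emph{et al.}~\cite{BFT} and Enomoto \emph{et al.}~\cite{Eno} analyzed paths,
cycles and other families.

Etesami and Ba\c{s}ar~\cite{EB} proved that {\CD} is NP-hard. The work closest to
ours is that of Ito \emph{et al.}~\cite{Ito}. They proved W[1]-hardness in $k$
for general unweighted graphs, and NP-hardness for weighted series-parallel
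graphs and weighted forests. The latter two reductions start from
\textsc{Partition} and use exponentially large weights. They also gave a
pseudo-polynomial-time algorithm for forests of paths, and a polynomial-time
algorithm for chain, cochain and threshold graphs.

We identify two obstructions to extending their algorithm for paths. A
\emph{spider} consists of a \emph{center} joined to one end of each of several
disjoint paths, its \emph{legs}. The \emph{$c$-spider} has $c$ legs of $c$
vertices each. A \emph{comb} consists of a path, its \emph{spine}, and pendant
vertices, its \emph{teeth}, attached to distinct internal vertices of the spine.
A \emph{$c$-comb} is any comb with $c$ teeth. Let $n=|V|$ and
$W=1+\sum_{v\in V}|w(v)|$. \emph{Pseudo-polynomial} time means time polynomial in
$n$ and $W$, and \emph{strong} NP-completeness means NP-completeness with weights
written in unary.

\begin{theorem}\label{thm:sparse}
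Let $\mathcal C$ be a graph class that is closed under topological minors (for
example, a minor-closed class) or is defined by finitely many forbidden
subgraphs. Consider {\CD} on $\mathcal C$ with arbitrary integer weights.
\begin{description}
\item[(a)] If, for some $c$, the class $\mathcal C$ contains neither a $c$-comb
nor the $c$-spider, then the problem is solvable in pseudo-polynomial time.
\item[(b)] Otherwise, it is strongly NP-complete, and W[1]-hard when
parameterized by the number of players.
\end{description}
\end{theorem}

\begin{theorem}\label{thm:induced}
Let $H$ be a graph, and consider {\CD} on graphs with no induced copy of $H$. If
$H$ is an induced subgraph of the four-vertex path $P_4$, then the problem is
solvable in pseudo-polynomial time for arbitrary integer weights. Otherwise, it
is strongly NP-complete, and W[1]-hard when parameterized by the number of
players, even for positive integer weights.
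\end{theorem}

The negative parts follow from hardness for (i)~a spider plus an isolated vertex,
(ii)~a comb with widely spaced teeth plus a six-vertex path, and (iii)~split
graphs and cobipartite graphs. By (i), adding a single vertex to a forest of
paths already makes the problem strongly NP-complete. Many other problems have
forbidden-subgraph dichotomies governed by treewidth~\cite{JMO}. That framework
does not apply here, since the graphs in (ii) have pathwidth one.

The positive parts follow from one algorithm (Theorem~\ref{thm:alg}). It applies
when every component, after the deletion of boundedly many paths of vertices of
degree at most two, has bounded clique-width and no long induced path. This
covers cographs, graphs of bounded treedepth, and all four tractable classes
of~\cite{Ito}, although the algorithms given there are faster. It also covers the
graphs in the two \textsc{Partition} reductions of~\cite{Ito}, which have bounded
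treedepth. Thus those instances are only weakly NP-hard, and
``pseudo-polynomial'' cannot in general be replaced by ``polynomial'' in
Theorem~\ref{thm:sparse}(a), unless $\mathrm{P}=\mathrm{NP}$.

Negative weights are used only in (ii). We do not claim that
Theorem~\ref{thm:sparse}(b) holds for nonnegative weights, nor that either
dichotomy holds for unit weights.

Section~\ref{sec:hard} contains the hardness results, and Section~\ref{sec:alg}
the algorithm. Section~\ref{sec:dich} derives Theorems~\ref{thm:sparse}
and~\ref{thm:induced}. Three proofs are given in the appendix.

\section{Complexity of {\CD}}\label{sec:hard}

If $k\ge 2n$, placing at least two players on every vertex gives a Nash
equilibrium. For $k<2n$, a profile can be checked in polynomial time by
simulating all moves. Hence {\CD} is in NP.

We call a vertex \emph{free} if no player chooses it, and \emph{occupied}
otherwise. An occupied vertex is \emph{active} if exactly one player chooses it,
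and \emph{blocked} otherwise. An \emph{entrant} is a hypothetical extra player
added to a profile. The \emph{gain} of a move is the resulting change in the
utility of the moving player. We use the following facts, which follow by
induction on the rounds; for (F3), see also~\cite{BFT}.
\begin{description}
\item[(F1)] A nonempty territory is connected, and its only occupied vertex is
the seed of its owner.
\item[(F2)] Let $Z$ be a set of occupied vertices, and let $C$ be a union of
components of $G-Z$. The outcome on $C\cup Z$ depends only on the seeds in
$C\cup Z$. Hence a player moving into $C\cup Z$ from outside obtains the same
utility as an entrant at its new vertex.
\item[(F3)] Delete the blocked vertices. A vertex that is then strictly closer to
one seed than to all others is dominated by the player on that seed.
\end{description}
A player who shares its seed with at least two others also moves like an entrant.
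As in~\cite{DT,Ito}, our reductions use a small auxiliary gadget to control the
utility available to an entrant.

\subsection{Spiders with Positive Weights}

\begin{theorem}\label{thm:spider}
{\CD} is strongly NP-complete, and W[2]-hard when parameterized by $k$, for
graphs consisting of a spider and an isolated vertex, with positive integer
weights.
\end{theorem}

We reduce from \textsc{Set Cover}: given $S_1,\dots,S_N\subseteq[m]$ and
$r\in[N]$, are there $r$ of these sets whose union is $[m]$? This problem is
NP-hard, and W[2]-hard in $r$~\cite{Cyg}. In our construction, $r$ players select
sets by their distances from the center. Another player tests the elements one at
a time by moving toward the center.

\smallskip\noindent[Construction of $G$ and $w$]

Let $T=4mN+1$. The spider has a leg $L_0$ of $2T+1$ vertices and legs
$L_1,\dots,L_r$ of $4T+1$ vertices. The \emph{position} of a vertex is its
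distance from the center. Define
\[
 a(T+2lN+z-1)=1 \quad\text{if } l\in[m],\ z\in[N] \text{ and } l\notin S_z,
\]
and let $a$ be zero elsewhere. Thus $a$ vanishes outside $[T+2N,2T)$. Let
$b(0)=0$, let $b(2lN)=r-1$ for $l\in[m]$, and let $b(s)=r$ for all other
$s\ge1$.

We first assign \emph{small weights}. Position $y$ of $L_j$, $j\in[r]$, has small
weight $2+a(y)-a(y-1)$. For $1\le s\le (T-1)/2$, position $(3T+1)/2-s$ of $L_0$
has small weight $2r+b(s)-b(s-1)$. All other vertices of the spider have small
weight one. Let $M$ be twice the sum of the small weights, plus two.

We then place \emph{tokens}, each of which adds $M$ to the weight of its vertex.
Positions $T,2T,2T+1$ of $L_0$, and positions $4T,4T+1$ of every other leg,
receive two tokens each. We call these $2r+3$ vertices \emph{heavy}. Positions
$3T+1$ and $3T+2N$ of every $L_j$, $j\in[r]$, receive one token each. Finally, we
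add an isolated vertex of weight $3M/2$, and set $k=3r+4$. All weights are
positive and polynomially bounded.

\smallskip
A profile is \emph{standard} if
\begin{description}
\item[(A.1)] exactly one player chooses the isolated vertex, and exactly one
chooses each heavy vertex; and
\item[(A.2)] for each $j\in[r]$, one player, the \emph{selector} of $L_j$,
chooses a position $x_j\in[3T+1,3T+2N]$ of $L_j$.
\end{description}
For such a profile, put $z_j=\lceil (x_j-3T)/2\rceil\in[N]$. We call the player
at position $T$ of $L_0$ the \emph{checker}.

From position $T-d$ of $L_0$, where $|d|<T$, the checker dominates the center,
the positions below $(3T-d)/2$ on $L_0$, and the positions below $(x_j-T+d)/2$ on
$L_j$. Let $0<d<T$ and $s=\lceil d/2\rceil$. Suppose that $d$ is even, or that
$x_j=3T+2z_j$ for all $j$. The move to $T-d$ then loses $s$ vertices of $L_0$, of
total weight $2rs+b(s)$. On $L_j$, it advances the last dominated position from
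$T+z_j-1$ to $T+z_j-1+s$. As the first $y$ small weights of $L_j$ sum to
$2y+a(y)$, the gain is
\begin{equation}\label{eq:spider}
 \sum_{j=1}^r a(T+z_j-1+s)-b(s).
\end{equation}
For $s=2lN$ with $l\in[m]$, this is positive exactly when none of
$S_{z_1},\dots,S_{z_r}$ contains $l$. For all other $s$, it is nonpositive.

\begin{lemma}
If $S_{z_1},\dots,S_{z_r}$ cover $[m]$, then $(k,G,w)$ has a Nash equilibrium.
\end{lemma}
\begin{proof}
Take the standard profile with $x_j=3T+2z_j$. Every player has utility at least
$3M/2$, so a profitable move must obtain at least two tokens. We determine which
moves do so.

A player leaving one of the two heavy vertices at the end of a leg cannot
dominate it afterwards, because of the player on the other. The checker keeps its
heavy vertex only if it stays within positions $1,\dots,2T-1$ of $L_0$. Suppose
that a moving player other than the selector of $L_j$ obtains one of the two
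single tokens of $L_j$. Its seed is then at distance less than $2N$ from that
token, and hence lies on $L_j$ beyond position $2T$. It does not reach the
center, which a player on $L_0$ takes by round $2T$. By (F1), it obtains only one
token. Finally, the selector of $L_j$ keeps its outer token only if it stays on
$L_j$ strictly between positions $2T$ and $4T$. Two cases therefore remain.

\smallskip\noindent(i) \emph{The checker moves along $L_0$.}
A move toward the center is not profitable, by~\eqref{eq:spider}. A move by $d$
away from the center wins $\lfloor d/2\rfloor$ vertices of weight one on $L_0$,
and loses $\lfloor d/2\rfloor$ vertices on every other leg.

\smallskip\noindent(ii) \emph{A selector moves to position $x$ of its leg, where
$2T<x<4T$.}
Its territory consists of the positions strictly between $(x-T)/2$ and
$(x+4T)/2$. Since $T$ is odd, there are $(5T-1)/2$ of them. The last is beyond
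$2T$, so their small weights sum to $5T-1-a(\lfloor (x-T)/2\rfloor)$. This is
largest at $x=x_j$, because $a(T+z_j)=0$.
\qed
\end{proof}

For the converse we use the following proposition, proved in
Appendix~\ref{app:spider}.

\begin{proposition}\label{prop:spider}
Every Nash equilibrium of this game is standard.
\end{proposition}

\begin{lemma}
If $(k,G,w)$ has a Nash equilibrium, then at most $r$ of the sets cover $[m]$.
\end{lemma}
\begin{proof}
The equilibrium is standard. For each $l\in[m]$, apply~\eqref{eq:spider} with
$d=4lN<T$. Since the gain is nonpositive, some $S_{z_j}$ contains $l$.
\qed
\end{proof}

\subsection{Combs with Arbitrary Integer Weights}

\begin{theorem}\label{thm:comb}
Fix $\Lambda\ge3$. With arbitrary integer weights, {\CD} is strongly NP-complete,
and W[1]-hard when parameterized by $k$, for disjoint unions of a six-vertex path
and a comb whose degree-three vertices are at pairwise distance at least
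$\Lambda$.
\end{theorem}

We reduce from the following problem. Given $r\in[N]$ and integers $a(l,z)$ in
unary, for $l\in[m]$ and $z\in[N]$, is there a set $J\subseteq[N]$ such that
\begin{equation}\label{eq:select}
 |J|=r \quad\text{and}\quad \sum_{z\in J}a(l,z)\ge0 \ \text{ for all } l\in[m]\,?
\end{equation}
This problem is NP-hard, and W[1]-hard in $r+m$, by the usual vertex-and-edge
encoding of \textsc{Multicolored Clique}~\cite{Cyg}. Given $h$ colors, take the
vertices and the edges between different colors as items. They form
$r=h+\binom h2$ groups, according to their colors. For each group $\Gamma$, the
equation $\sum_{z\in J}(r\mathbf 1_\Gamma(z)-1)=0$ says that $J$ has exactly one
item of $\Gamma$. Number the vertices. For each ordered pair $(i,j)$ of distinct
colors, one more homogeneous equation says that the selected vertex of color $i$
has the same number as the color-$i$ end of the selected edge of colors
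$\{i,j\}$. Writing each equation as two inequalities gives $m=O(h^2)$.

Our comb is divided into rows. In each row, the players select a set of items by
blocking teeth, which changes the weight along the spine without stopping the
diffusion. A player between two rows checks that they select the same set, and
also checks one inequality of~\eqref{eq:select}.

\smallskip\noindent[Construction of $G$ and $w$]

Let $A=1+\max|a(l,z)|$, and put
\begin{gather*}
 C=2rmA+1,\qquad B=2mA+CN,\qquad K=(m+2)+3r(m+1),\\
 \Omega=r(m+1)B+K+1,\qquad D=r\Omega+\Lambda N+2m+1.
\end{gather*}
For $i\in[m+1]$ and $z\in[N]$, define
\begin{gather*}
 h_i(z)=\sum_{l=i}^m a(l,z)+mA+C(N-z),\qquad \Omega_i=\Omega-iB,\\
 \omega_i(z)=\Omega_i+h_i(z),\qquad \pi_i(z)=r\Omega+\Lambda z+2(m+1-i).
\end{gather*}
Since $0\le h_i(z)\le B$, we have $\Omega_{m+1}\le\omega_i(z)\le\Omega$, and
$\omega_{i+1}(z)\le\omega_i(z)$ for $i\le m$. We also have
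$r\Omega+3\le\pi_i(z)<D$ and
\begin{equation}\label{eq:count}
 c\,\Omega_{m+1}-(c-1)\Omega\ge K+1\qquad\text{for all } c\in[r].
\end{equation}

The spine runs from $q_0$ to $q_{m+1}$ through $q_1,\dots,q_m$, with distance
$2D$ between $q_{i-1}$ and $q_i$. The part of the comb strictly between
$q_{i-1}$ and $q_i$ is \emph{row $i$}. The \emph{offset} of a spine vertex in
this row is its distance from $q_{i-1}$, and a tooth has the offset of its
neighbor. In row $i$, the vertices at offsets $1,\dots,r\Omega_i$ have weight
one. For each $z\in[N]$, the spine vertex at offset $\pi_i(z)$ has weight
$-\omega_i(z)$ and carries a tooth of weight $\omega_i(z)$. The other vertices of
the row have weight zero. Each $q_i$ has weight one plus the total absolute
weight of all rows.

The second component is a path $v_1v_2\cdots v_6$ with weights
\[
 2M,\quad 0,\quad -M,\quad 2M,\quad 0,\quad 2M,
\]
where $M$ is one plus the total absolute weight of the comb. We set $k=K+4$. The
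graph and the weights are polynomially bounded, and $k$ depends only on $r$
and~$m$.

\smallskip
A profile is \emph{standard} if
\begin{description}
\item[(B.1)] four players choose vertices of the six-vertex path;
\item[(B.2)] exactly one player chooses each $q_i$; and
\item[(B.3)] for each row $i$, there is a set $J_i\subseteq[N]$ of size $r$ such
that exactly three players choose the tooth at offset $\pi_i(z)$ for each
$z\in J_i$.
\end{description}
These conditions account for all the players. In a standard profile, the free
vertices of row $i$ with offsets greater than $y\ge0$ have total weight
\[
 F_i(y)=\max\{r\Omega_i-y,\,0\}-\sum_{z\in J_i:\ \pi_i(z)>y}\omega_i(z).
\]
In particular, $F_i(0)=-\sum_{z\in J_i}h_i(z)\le0$. It follows that $F_i(y)\le0$
for every $y\ge0$. We put $F_{m+2}=0$.

All nonzero weights of a row lie at offsets below $D$. Hence the player on $q_i$
has utility $w(q_i)+F_{i+1}(0)>0$. Suppose that it moves to a free vertex of row
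$i$ at offset $x$. Let $e=1$ if this vertex is a tooth, and $e=0$ otherwise. Put
\[
 \alpha=\lfloor (x+e)/2\rfloor,\qquad \beta=\lceil (x-e)/2\rceil-1,
\]
so that $0\le\beta\le\alpha\le\beta+2$. Its new territory consists of $q_i$, the
previously free vertices of row $i$ with offsets greater than $\alpha$, and, if
$i\le m$, those of row $i+1$ with offsets at most $\beta$. The gain is therefore
\begin{equation}\label{eq:comb}
 F_i(\alpha)-F_{i+1}(\beta).
\end{equation}

\begin{lemma}
If some $J$ satisfies~\eqref{eq:select}, then $(k,G,w)$ has a Nash equilibrium.
\end{lemma}
\begin{proof}
Take the standard profile with $J_i=J$ for all $i$, and with players on
$v_1,v_2,v_4,v_6$. These four players have utilities $2M,0,2M,2M$, and all other
utilities are nonnegative. A player moving to a vertex of the six-vertex path
dominates no positive vertex except possibly its own former seed, so it does not
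profit.

An entrant on a free vertex of row $i$ obtains $F_i(\alpha)\le0$, with $\alpha$
as above. By (F2), it remains to consider the player on $q_i$ moving into an
adjacent row. If it moves to a free vertex of row $i+1$, its territory changes
only by vertices of weight zero. If it moves to a free vertex of row $i$, its
gain is~\eqref{eq:comb}. This is nonpositive for $i=m+1$, so let $i\le m$.

If $\alpha\le r\Omega_i$, then $F_i(\alpha)=F_i(0)-\alpha$ and
$F_{i+1}(\beta)\ge F_{i+1}(0)-\beta$. Thus the gain is at most
\[
 F_i(0)-F_{i+1}(0)=-\sum_{z\in J}a(i,z)\le0.
\]
If $\alpha>r\Omega_i$, observe that $\pi_{i+1}(z)>\beta$ implies
$\pi_i(z)=\pi_{i+1}(z)+2>\alpha$. Since $\omega_i(z)\ge\omega_{i+1}(z)>0$, we
again have $F_i(\alpha)\le F_{i+1}(\beta)$.
\qed
\end{proof}

The next proposition is proved in Appendix~\ref{app:comb}.

\begin{proposition}\label{prop:comb}
Every Nash equilibrium of this game is standard.
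\end{proposition}

\begin{lemma}
If $(k,G,w)$ has a Nash equilibrium, then some $J$ satisfies~\eqref{eq:select}.
\end{lemma}
\begin{proof}
The equilibrium is standard. Fix $i\in[m]$. Taking $x=2y+1$ and $e=0$
in~\eqref{eq:comb} gives
\begin{equation}\label{eq:chain}
 F_i(y)\le F_{i+1}(y)\qquad\text{for } 0\le y<D.
\end{equation}
For $z\in[N]$, let $y=\pi_i(z)-3\ge r\Omega$. In both rows $i$ and $i+1$, the
teeth beyond offset $y$ are those of the items $z,\dots,N$. By~\eqref{eq:count}
and~\eqref{eq:chain},
\[
 |J_i\cap[z,N]|\ge|J_{i+1}\cap[z,N]|.
\]
If $J_i\ne J_{i+1}$, one of these inequalities is strict. Summing them over $z$
then gives $\sum_{z\in J_i}z>\sum_{z\in J_{i+1}}z$, and hence
\[
 F_i(0)-F_{i+1}(0)\ge C-2rmA>0,
\]
contrary to~\eqref{eq:chain}. Thus all the sets $J_i$ equal one set $J$.
Now~\eqref{eq:chain} with $y=0$ says that $\sum_{z\in J}a(i,z)\ge0$.
\qed
\end{proof}

\subsection{Split and Cobipartite Graphs with Positive Weights}

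The vertex set of a \emph{split graph} can be partitioned into a clique and an
independent set, and that of a \emph{cobipartite graph} into two cliques.

\begin{theorem}\label{thm:dense}
With positive integer weights, {\CD} is strongly NP-complete, and W[1]-hard when
parameterized by $k$, both for split graphs and for cobipartite graphs.
\end{theorem}
\begin{proof}
The two reductions share a frame. There is a clique
$X=\{x_1,\dots,x_N,u,h_1,h_2\}$, and a set $Y$ of further vertices. One vertex
$v\in Y$ has $u$ as its only neighbor in $X$, and $v$ is the only vertex of $Y$
with a neighbor in $\{u,h_1,h_2\}$. The vertices of $Y\setminus\{v\}$ have weight
one. Each of $h_1,h_2$ has weight one plus the total weight of the vertices other
than $h_1,h_2$. We set $k=r+3$, where $r\ge1$ is the required solution size. We
may assume $N>k$, since otherwise the source instance is solved by brute force.

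In a Nash equilibrium, some player dominates neither $h_1$ nor $h_2$, so both are
occupied. Some $x_z$ is free, so every utility is at least $\min_z w(x_z)>0$. In
particular, no vertex is blocked, and all free vertices of $X$ become neutral in
round one. Conversely, when $h_1$ and $h_2$ are active, neither of their players
can profit by moving.

\smallskip\noindent(i) \emph{Split graphs.}
We adapt the reduction from \textsc{Independent Set} in~\cite{Ito}. Let $F$ be a
graph on $x_1,\dots,x_N$. The independent set $Y$ consists of $v$ and the edges
of $F$, each joined to its two ends. Put $\alpha=N+1$, $w(u)=1$, $w(v)=\alpha$,
and $w(x_z)=\alpha-\deg_F(x_z)\ge2$.

Given an independent set of size $r$ in $F$, place players on it and on
$u,h_1,h_2$. Every utility is at least $\alpha$. A player not on $h_1$ or $h_2$
obtains at most $\alpha$ by moving. Hence this is a Nash equilibrium.

Conversely, consider a Nash equilibrium, and suppose that $v$ is occupied. If $u$
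is occupied, its player has utility $1<2$. If $u$ is free, the player on $v$
gains by moving there. Thus $v$ is free, and every utility is at least $\alpha$.
It follows that at least $r$ players choose vertices of $F$, and that each
dominates all edges incident with its seed. Their seeds are independent in $F$.

\smallskip\noindent(ii) \emph{Cobipartite graphs.}
We reduce from \textsc{Set Cover}. Let $Y=[m]\cup\{v\}$ be a clique, and join
$x_z$ to the elements of $S_z$. Put $\alpha=2m+2$, $w(u)=m+1$, and
$w(v)=w(x_z)=\alpha$. An element is \emph{private} to a player on $x_z$ if $x_z$
is its only occupied neighbor in $X$.

Given a cover by $r$ sets with distinct indices, place players on their vertices
and on $u,h_1,h_2$. A player on $x_z$ obtains $\alpha$ plus the number of its
private elements. After a move, it dominates at most its new seed and those same
elements. The player on $u$ obtains $\alpha+m+1$, and at most $\alpha+1$ after a
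move. Hence this is a Nash equilibrium.

Conversely, in a Nash equilibrium every utility is at least $\alpha$. A player in
$Y$ must therefore dominate $v$, and so must a player on $u$. If some player were
in $Y$, it would thus be the only one there, and $u$ would be free. That player
would have utility at most $\alpha+m$ and would gain by moving to $u$. So all
players are in $X$. If $u$ were free, some player on a vertex $x_z$ would not
dominate $v$, and would gain by moving to $u$. Thus $u$ is occupied, and exactly
$r$ vertices $x_z$ are occupied.

The player on $u$ takes $v$ in round one. A player on $x_z$ therefore dominates
only its seed and its private elements. By moving to $v$, it would obtain $v$,
those elements, and all uncovered elements. Hence no element is uncovered.
\qed
\end{proof}

\section{Algorithm for Tame Graphs}\label{sec:alg}

A \emph{thread} of $G$ is an induced path all of whose vertices have degree at
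most two in $G$. We call $G$ \emph{$c$-tame} if every component has at most $c$
disjoint threads whose deletion leaves a graph of clique-width at most $c$ with
no induced path on $c$ vertices. The remaining vertices form the \emph{core} of
the component. The number of components is not restricted.

\begin{theorem}\label{thm:alg}
For every fixed $c$, we can solve {\CD} on $c$-tame graphs with arbitrary integer
weights, and find a Nash equilibrium if there is one, in $(nW)^{O(1)}$ time. The
exponent depends on $c$.
\end{theorem}

\noindent{\bf Idea and definitions.}

We assume $k<2n$. There are only $O(n^2)$ threads, so we can try all choices of
at most $c$ threads in each component. For each choice, we test for induced paths
by brute force and run the algorithm of Oum and Seymour~\cite{OS}. In polynomial
time, it either certifies clique-width greater than $c$ or returns a clique-width
expression of width less than $2^{3c+2}$. We may thus assume that the threads and
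an expression of bounded width for each core are given.

Since the game is symmetric, we regard a profile as a multiset of vertices. Two
profiles $\sigma,\sigma'$ on a set $A\subseteq V$ are \emph{interchangeable} if
$|\sigma|=|\sigma'|$ and, for every profile $\rho$ on $V\setminus A$, the profile
$\sigma+\rho$ is a Nash equilibrium exactly when $\sigma'+\rho$ is. A family
\emph{represents} $A$ if every profile on $A$ with at most $k$ players is
interchangeable with a member of the family. If $\mathcal R$ and $\mathcal R'$
represent disjoint sets, then
\[
 \mathcal R+\mathcal R'=\{\sigma+\sigma' : \sigma\in\mathcal R,\
 \sigma'\in\mathcal R',\ |\sigma|+|\sigma'|\le k\}
\]
represents their union, as we may replace the two parts one after the other. We
will compute small families representing each thread and each core, and then
combine them.

\subsection{Threads}

The following lemma uses two ideas from the path algorithm of~\cite{Ito}. We
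remember the last two occupied vertices, and we summarize the rest by the least
utility and the best opportunity for an entrant.

\begin{lemma}\label{lem:thread}
A family representing a given thread can be computed in $(nW)^{O(1)}$ time.
\end{lemma}
\begin{proof}
Let $\sigma$ be a profile on a thread, with occupied vertices $u_1,\dots,u_p$ in
order. We define its \emph{signature}. If $p\le3$, the signature is $\sigma$
itself. Otherwise, let $I$ be the subpath from $u_2$ to $u_{p-1}$, and $I'$ the
subpath from $u_1$ to $u_p$, both including their ends. The signature consists of
\begin{itemize}
\item $|\sigma|$, and the vertices $u_1,u_2,u_{p-1},u_p$ with their
multiplicities;
\item the least utility $\mu$ of a player in $I$;
\item the greatest utility $\nu$ of an entrant in $I$; and
\item a bit telling whether a player in $I$ has a profitable move within $I'$.
\end{itemize}
By (F2) with $Z=\{u_1,u_p\}$, these data do not depend on the players outside the
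thread. They can be computed by simulation, and take $(nW)^{O(1)}$ values.

Again by (F2), $\sigma+\rho$ is a Nash equilibrium if and only if
\begin{description}
\item[(1)] no player in $I$ has a profitable move within $I'$;
\item[(2)] no entrant outside $I'$ obtains more than $\mu$;
\item[(3)] every player outside $I$ has utility at least $\nu$; and
\item[(4)] no player outside $I$ has a profitable move to a vertex outside $I$.
\end{description}
By (F1) and (F2) with $Z=\{u_2,u_{p-1}\}$, conditions (2)--(4) depend only on
$\rho$ and the signature. Hence profiles with equal signatures are
interchangeable.

We now process the thread from one end. Each initial segment is itself a thread.
To add a vertex, extend every stored profile by each possible number of players
on it, and keep one profile for each signature.
\qed
\end{proof}

\subsection{Cores}

Opinions may enter a core in many different rounds, and may leave it and return
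along a thread. We show that there are nevertheless only boundedly many
essentially different interactions with the rest of the graph.

We use the following form of Courcelle's theorem~\cite[Chapter~6]{CE}. Fix a
width bound and a monadic second-order formula whose set variables range over
vertex sets. Then there is a finite deterministic bottom-up tree automaton that
decides the formula from a clique-width expression, when each leaf is annotated
with the labels of its vertex and its membership in the free variables. Tables
that optimize over a second layer of set variables, as in the last step below,
were used by Dreier, Ganian and Hamm~\cite{DGH}.

\begin{lemma}\label{lem:core}
A family representing a given core $A$ can be computed in $(nW)^{O(1)}$ time.
\end{lemma}
\begin{proof}
At most $2c$ edges leave $A$. Let $A_0$ be the set of their ends in $A$, and $B$
the set of their other ends.

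The \emph{state} of a vertex is $(t,p)$ if player $p$ takes it in round $t$, and
$\bot$ if it is never dominated. In the first case we call $t$ its \emph{time}.
The states obey the following \emph{local rule}. An active seed of $p$ has state
$(0,p)$, and a blocked vertex has state $\bot$. A free vertex has state $(t+1,p)$
if $t$ is the least time of a neighbor and all neighbors with time $t$ belong to
$p$; otherwise it has state $\bot$. By induction on $t$, the rule has a unique
solution on $G$. It also has a unique solution on $A$ when arbitrary states are
prescribed on $B$.

\smallskip\noindent\emph{Scenarios.}
A \emph{scenario} assigns to each vertex of $A_0\cup B$ either $\bot$ or a pair
consisting of a time and a \emph{name} in $\{0,\dots,4c\}$. It also declares some
names \emph{internal}. Consider a profile on $A$ in which at most one player is
marked. It \emph{realizes} the scenario \emph{with territory $Y$} if the internal
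names can be given to distinct players of the profile so that the following hold.
\begin{itemize}
\item Name $0$ is internal exactly when there is a marked player, and is then
given to that player. The other internal names are given to players on active
vertices.
\item Treat the remaining names as further distinct players, and solve the local
rule on $A$ with the prescribed states on $B$. The solution has the prescribed
states on $A_0$, and $Y$ is the set of vertices of $A$ belonging to name $0$.
\end{itemize}

Let $\sigma+\rho$ be a profile on $G$ with one marked player, where $\sigma$ is
its part on $A$. Give the marked player name $0$, and give distinct names to the
other players who dominate vertices of $A_0\cup B$. Declare a name internal if
its player is in $\sigma$. The outcome then defines a scenario realized by
$\sigma$. We claim:
\begin{description}
\item[($*$)] If $\sigma'$ realizes this scenario with territory $Y'$, then in
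$\sigma'+\rho$ the marked player has territory $Y'$ inside $A$, and the same
territory outside $A$ as in $\sigma+\rho$.
\end{description}
Indeed, by (F1), every player of $\sigma$ who dominates a vertex outside $A$ has
a name. Combine the old states outside $A$ with the solution for $\sigma'$ on
$A$, identifying players with equal names. The two agree on $A_0\cup B$, so the
local rule holds everywhere. By uniqueness, these states are the outcome of
$\sigma'+\rho$.

\smallskip\noindent\emph{Bounding the times.}
Let $\Theta$ consist of $0$ and the times prescribed on $B$. Starting at a
dominated vertex of $A$, repeatedly pass to a neighbor whose time is one less,
until a seed or a vertex of $B$ is reached. The times of adjacent dominated
vertices of $A$ differ by at most one. Thus the visited vertices of $A$ form an
induced path, and there are fewer than $c$ of them. Consequently, every time on
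$A$ lies in $[\theta,\theta+c-1]$ for some $\theta\in\Theta$.

Suppose that consecutive members $\theta<\theta'$ of $\Theta$ satisfy
$\theta'-\theta\ge c+1$. Then no vertex of $A\cup B$ has a time in the nonempty
interval $[\theta+c,\theta'-1]$. Shift all times from $\theta'$ onward by the
same amount, keeping $\theta'-\theta\ge c+1$. This preserves both the order of
the times and which of them differ by one, so it preserves the local rule on $A$.
Such a shift is reversible. Hence every realizable scenario has exactly the same
realizations as one whose times are at most $(2c+1)(c+1)$. We call scenarios of
the latter kind \emph{short}. Their number is bounded in terms of $c$.

\smallskip\noindent\emph{Interchangeable profiles.}
A \emph{local move} of a profile $\sigma$ on $A$ is a pair $(\sigma_1,\sigma_2)$
obtained as follows. Mark at most one player of $\sigma$ to get $\sigma_1$.
Delete that player, if there is one, and then add at most one marked player on
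$A$ to get $\sigma_2$. For short scenarios $\Sigma_1,\Sigma_2$, let
\[
 \val(\sigma;\Sigma_1,\Sigma_2)=\max\bigl(w(Y_2)-w(Y_1)\bigr),
\]
where the maximum is over all local moves and all $Y_1,Y_2$ such that $\sigma_i$
realizes $\Sigma_i$ with territory $Y_i$ for $i=1,2$. An empty maximum is
$-\infty$.

Suppose that $\sigma$ and $\sigma'$ have the same size and the same values, and
that some player has a profitable move in $\sigma+\rho$. Mark this player, and
take the scenarios before and after the move. Passing to short versions and back,
we find a local move of $\sigma'$ realizing both scenarios, with a gain inside
$A$ that is at least as large. The scenarios record whether the marked player
starts in $A$ and whether it ends in $A$. Hence this local move, together with
the original choices outside $A$, is a move of one player in $\sigma'+\rho$.
By~($*$), applied before and after the move, the gain outside $A$ is unchanged.
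The move is therefore profitable. By symmetry, $\sigma$ and $\sigma'$ are
interchangeable.

\smallskip\noindent\emph{Computation.}
Let $X_1,X_2,X_3$ be the sets of vertices that $\sigma$ chooses exactly once,
exactly twice, and at least three times. These sets determine the active and
blocked vertices before and after each local move. For fixed short scenarios
$\Sigma_1,\Sigma_2$, the existence of a local move realizing them with
territories $Y_1,Y_2$ is expressed by a formula $\varphi(X_1,X_2,X_3,Y_1,Y_2)$
on $G[A]$, with the vertices of $A_0$ labeled individually. The formula
quantifies over the old and new seeds of the marked player and the seeds of the
named players. It then unfolds the local rule for a bounded number of rounds,
representing each unnamed player by its seed. Its length is bounded in terms
of~$c$.

Take an automaton for each of these formulas. Consider a node of the clique-width
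expression and a choice of disjoint sets $X_1,X_2,X_3$ among the leaves below it.
The \emph{record} of this choice contains $|X_1|,|X_2|,|X_3|$. For each automaton
and each of its states, it also contains the maximum of $w(Y_2)-w(Y_1)$ over all
choices of $Y_1,Y_2$ below the node that lead to this state. A record has
boundedly many entries, so there are $(nW)^{O(1)}$ possible records. The record
at a node is obtained from those at its children by additions and maxima along
the transitions. We can therefore compute all attainable records bottom-up,
keeping one witness $(X_1,X_2,X_3)$ for each.

At the root, the record determines all the values $\val$. For each witness, put
$j$ players on each vertex of $X_j$. If $X_3\ne\emptyset$, also take every
profile obtained by adding further players to one fixed vertex of $X_3$. The
resulting profiles with at most $k$ players realize every attainable combination
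of size and values, and hence represent $A$.
\qed
\end{proof}

\subsection{Combining the Families}

We now prove Theorem~\ref{thm:alg}. For each component, add the at most $c+1$
families given by Lemmas~\ref{lem:thread} and~\ref{lem:core}. The sum represents
the component and has size $(nW)^{O(1)}$.

To combine the components, we use the common-boundary argument of~\cite{Ito}. Let
$A$ be a union of components, and let $\sigma$ be a profile on $A$. Let
$\mu(\sigma)$ be its least utility, or $+\infty$ if it has no player. Let
$\nu(\sigma)$ be the greatest utility of an entrant in $A$, or $-\infty$ if $A$
is empty. By (F2), for a profile $\rho$ on $V\setminus A$, the sum $\sigma+\rho$
is a Nash equilibrium if and only if each part is a Nash equilibrium on its own
components and
\[
 \nu(\sigma)\le\mu(\rho),\qquad \nu(\rho)\le\mu(\sigma).
\]
We add the components one at a time. After each addition, we keep one profile for
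each combination of $|\sigma|$, $\mu(\sigma)$, $\nu(\sigma)$ and the bit telling
whether $\sigma$ is a Nash equilibrium on $G[A]$. This yields a family
representing $V$ in $(nW)^{O(1)}$ time. The game has a Nash equilibrium exactly
when some member with $k$ players is one.
\qed

\section{Dichotomies for Graph Classes}\label{sec:dich}

The following lemma, proved in Appendix~\ref{app:structure}, shows that the
algorithm applies whenever both obstructions are absent.

\begin{lemma}\label{lem:structure}
For every $c$, there is $c'$ such that every graph containing neither a $c$-comb
nor the $c$-spider as a subgraph is $c'$-tame.
\end{lemma}

\begin{proof}[of Theorem~\ref{thm:sparse}]
The class $\mathcal C$ is closed under subgraphs. Thus (a) follows from
Lemma~\ref{lem:structure} and Theorem~\ref{thm:alg}.

In case (b), $\mathcal C$ contains $c$-spiders for arbitrarily large $c$, or
$c$-combs for arbitrarily large $c$. In the first case, it contains every spider
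plus an isolated vertex, and Theorem~\ref{thm:spider} applies. Consider the
second case. Any given disjoint union of a comb and a path is a topological minor
of every comb with sufficiently many teeth. So Theorem~\ref{thm:comb} applies if
$\mathcal C$ is closed under topological minors.

Suppose instead that $\mathcal C$ is defined by forbidden subgraphs with at most
$h$ vertices, and take $\Lambda=\max\{3,h\}$ in Theorem~\ref{thm:comb}. Let $F$
be a subgraph of one of its instances with at most $h$ vertices. Every component
of $F$ is a path or a comb with one tooth. Hence $F$ is a subgraph of every comb
with sufficiently many teeth. It therefore belongs to $\mathcal C$ and is not
forbidden. Thus all these instances belong to $\mathcal C$.
\qed
\end{proof}

For a finite set of forbidden subgraphs, the criterion can be read off directly.
Case (a) holds exactly when the set contains both a forest with at most one
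vertex of degree at least three, and a graph whose components are paths or combs
with one tooth. One graph may play both roles.

\begin{proof}[of Theorem~\ref{thm:induced}]
If $H$ is an induced subgraph of $P_4$, every graph under consideration is a
cograph, that is, has no induced $P_4$. Cographs have clique-width at most
two~\cite{CO}, so they are $4$-tame and Theorem~\ref{thm:alg} applies.

If $H$ has a cycle, then no forest contains it, and Theorem~\ref{thm:spider}
applies. If $H$ has three independent vertices, it is not an induced subgraph of
a cobipartite graph. If $H$ consists of two disjoint edges, it is not an induced
subgraph of a split graph. Theorem~\ref{thm:dense} applies in these two cases.
Any remaining $H$ is a forest without three independent vertices, so it has at
most four vertices. As it does not consist of two disjoint edges, it is an
induced subgraph of $P_4$.
\qed
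\end{proof}

\begin{thebibliography}{99}
\bibitem{AFPT} N. Alon, M. Feldman, A.D. Procaccia, M. Tennenholtz: A note on
competitive diffusion through social networks. Inf. Process. Lett. 110, 221--225
(2010)
\bibitem{BFT} L. Bulteau, V. Froese, N. Talmon: Multi-player diffusion games on
graph classes. Internet Math. 12, 363--380 (2016)
\bibitem{CE} B. Courcelle, J. Engelfriet: Graph Structure and Monadic
Second-Order Logic. Cambridge University Press (2012)
\bibitem{CO} B. Courcelle, S. Olariu: Upper bounds to the clique width of graphs.
Discrete Appl. Math. 101, 77--114 (2000)
\bibitem{Cyg} M. Cygan, F.V. Fomin, {\L}. Kowalik, D. Lokshtanov, D. Marx,
M. Pilipczuk, M. Pilipczuk, S. Saurabh: Parameterized Algorithms. Springer (2015)
\bibitem{DGH} J. Dreier, R. Ganian, T. Hamm: Approximate evaluation of
quantitative second order queries. arXiv:2305.02056 (2023)
\bibitem{DT} C. D\"urr, N.K. Thang: Nash equilibria in Voronoi games on graphs.
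In: ESA 2007, LNCS 4698, 17--28 (2007)
\bibitem{Eno} H. Enomoto, M. Hachimori, S. Nakamura, M. Shigeno, Y. Tanaka,
M. Tsugami: Pure-strategy Nash equilibria on competitive diffusion games.
Discrete Appl. Math. 244, 1--19 (2018)
\bibitem{EB} S.R. Etesami, T. Ba\c{s}ar: Complexity of equilibrium in diffusion
games on social networks. arXiv:1403.3881 (2014)
\bibitem{FHKO} N. Fukuzono, T. Hanaka, H. Kiya, H. Ono: The existence of a pure
Nash equilibrium in the two-player competitive diffusion game on graphs having
chordality. Discrete Appl. Math. (2022)
\bibitem{Ito} T. Ito, Y. Otachi, T. Saitoh, H. Satoh, A. Suzuki, K. Uchizawa,
R. Uehara, K. Yamanaka, X. Zhou: Computational complexity of competitive
diffusion on (un)weighted graphs. arXiv:1412.3334 (2014)
\bibitem{JMO} M. Johnson, B. Martin, J.J. Oostveen, S. Pandey, D. Paulusma,
S. Smith, E.J. van Leeuwen: Complexity framework for forbidden subgraphs I: The
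framework. arXiv:2211.12887 (2022)
\bibitem{OS} S. Oum, P. Seymour: Approximating clique-width and branch-width.
J. Combin. Theory Ser. B 96, 514--528 (2006)
\bibitem{SM} L. Small, O. Mason: Nash equilibria for competitive information
diffusion on trees. Inf. Process. Lett. 113, 217--219 (2013)
\bibitem{THS} R. Takehara, M. Hachimori, M. Shigeno: A comment on pure-strategy
Nash equilibria in competitive diffusion games. Inf. Process. Lett. 112, 59--60
(2012)
\end{thebibliography}

\appendix

\section{Proof of Proposition~\ref{prop:spider}}\label{app:spider}

Consider a Nash equilibrium. If the isolated vertex were free, every player would
have utility at least $3M/2$, and hence at least two tokens. This is impossible,
as there are only $6r+6=2(k-1)$ tokens. Thus some player chooses the isolated
vertex. Its utility is at most $3M/2$, so no entrant in the spider can obtain two
tokens.

It follows that all $2r+3$ heavy vertices are occupied. Moreover, for every
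$j\in[r]$, some player chooses a position in $[3T+1,4T-1]$ on $L_j$. Otherwise an
entrant at $3T+1$ would also dominate position $3T+2N$, because $2N-1<T-2N$.

We have accounted for all $3r+4$ players. Hence (A.1) holds, and each of these
$r$ intervals contains exactly one player. If that player were beyond position
$3T+2N$, an entrant at $3T+2N$ would also dominate position $3T+1$. Thus (A.2)
holds.
\qed

\section{Proof of Proposition~\ref{prop:comb}}\label{app:comb}

Consider a Nash equilibrium.

\begin{claim}
At most $K$ players choose vertices of the comb, and no entrant in the comb
obtains positive utility.
\end{claim}
\begin{proof}
Since $k>3$, some player dominates none of $v_1,v_4,v_6$, and so has utility less
than $M$. If one of these vertices were free, this player would obtain at least
$M$ by moving there. Thus all three are occupied.

Suppose that the six-vertex path has exactly three players. Then the player on
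$v_4$ dominates $v_3$ and $v_4$, and has utility $M$. By moving to $v_5$, it
would keep $v_4$, make $v_3$ neutral, and obtain $2M$. Hence the path has at
least four players. One of them dominates no positive vertex and has utility at
most zero. By (F2), this player can act as an entrant in the comb.
\qed
\end{proof}

In particular, every $q_i$ is occupied.

\begin{claim}
Every row has $r$ teeth that are each chosen by at least three players.
\end{claim}
\begin{proof}
In row $i$, let $x$ be the least offset of a free spine vertex. Then
$x\le K+1\le r\Omega_i$, so this vertex has weight one. Place on it either an
entrant or a player taken from a tooth. By (F1), its territory consists of an
interval of the spine of row $i$ starting at $x$, together with the free teeth of
that interval. No tooth of the interval is active, since an active tooth reaches
its spine neighbor in round one.

A free tooth cancels the weight of its neighbor. If the interval has no blocked
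tooth, the utility is therefore at least one. If it has between $1$ and $r-1$
blocked teeth, it contains all offsets from $x$ to $r\Omega_i$.
By~\eqref{eq:count}, the utility is then at least
\[
 r\Omega_i-K-(r-1)\Omega\ge1.
\]
As no entrant obtains positive utility, the row has at least $r$ blocked teeth.

Suppose that one of the first $r$ blocked teeth is chosen by exactly two players.
Let one of them move to the spine vertex at offset $x$. The tooth becomes active,
so the interval of the moving player ends before it and has at most $r-1$ blocked
teeth. The utility of this player rises from zero to a positive value, a
contradiction.
\qed
\end{proof}

The vertices $q_i$ and these teeth require at least $(m+2)+3r(m+1)=K$ players. By
the first claim, all the bounds are equalities and the comb has no other player.
Thus the profile is standard.
\qed

\section{Proof of Lemma~\ref{lem:structure}}\label{app:structure}

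We may assume that $c\ge2$ and that the graph $G$ is connected. A \emph{branch
vertex} is a vertex of degree at least three in $G$. If there is none, $G$ is a
path or a cycle, and deleting one thread leaves at most one vertex. We thus
assume that $G$ has a branch vertex.

\begin{claim}
There is a bound $b$, depending only on $c$, on the number of branch vertices on
a path of $G$.
\end{claim}
\begin{proof}
Let $P$ be a path. Every vertex $v$ of $G$ has fewer than $2c^2$ neighbors on
$P$. Otherwise, one component of $P-v$ contains $c^2$ neighbors of $v$. In their
order along $P$, the neighbors numbered $1,c+1,\dots,(c-1)c+1$ start disjoint
subpaths of $c$ vertices. These form a $c$-spider with center $v$.

For every internal branch vertex of $P$, select an incident edge not in $P$. Each
edge is selected at most twice, and the selected edges form a graph of maximum
degree at most $2c^2$. Thus, if $P$ has sufficiently many branch vertices, the
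selected edges contain a matching of size $10\cdot2^c$.

The union of $P$ and this matching is a connected graph of maximum degree three
with at least $10\cdot2^c$ vertices of degree three. Each ball of radius two in
it has at most ten vertices. We can therefore greedily choose $2^c$ vertices of
degree three at pairwise distance at least three. Their incident edges form
disjoint stars, which extend to a spanning tree of the union. Root this tree at a
leaf. Every vertex has at most two children, and at least $2^c$ vertices have
two. Hence some path from the root to a leaf contains $c$ vertices with two
children. This gives a $c$-comb, a contradiction.
\qed
\end{proof}

The components left by deleting all branch vertices are threads. Call such a
component \emph{long} if it has at least $2c$ vertices.

\begin{claim}
There are at most $c^{b+1}$ long threads.
\end{claim}
\begin{proof}
Root a spanning tree $T$ of $G$ at a branch vertex. Only branch vertices can have
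more than one child. Let $T'$ be the subtree formed by the vertices at which a
descending path of $c$ vertices starts. Every vertex has fewer than $c$ children
in $T'$, since $G$ has no $c$-spider. By the first claim, $T'$ has at most $c^b$
branch vertices. Deleting them splits $T'$ into at most $c^{b+1}$ paths, each of
which meets at most one long thread.

The tree $T$ omits at most one edge of a long thread, since the part between two
omitted edges would be disconnected from the root. So $T$ contains a subpath of
$c$ vertices of that thread. This subpath is descending, because none of its
vertices has two children. Hence every long thread meets $T'$, and the bound
follows.
\qed
\end{proof}

After the long threads are deleted, every path has at most $b+(b+1)(2c-1)$
vertices. A depth-first search forest shows that the remaining graph has bounded
treedepth, and therefore bounded treewidth. Graphs of bounded treewidth have
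bounded clique-width~\cite{CO}. Thus $G$ is $c'$-tame for some $c'$ depending
only on $c$.
\qed

\end{document}
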